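# Removal of Redundant Candidate Points for Exact D-Optimal Design: A Stratification Condition and Its Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harman and Rosa (2025) gave two necessary conditions for a candidate point to support a D-optimal exact design of size $n$. Many candidates that no optimal design uses can pass both. We give a condition based on a partition of the candidates into strata. It contains their augmentation condition as the case of one stratum, and it has a converse: every retained candidate occurs in a design whose log-determinant is within $O(D^2/n^2)$ of the optimum, where $D$ is the diameter of the strata. For a fixed number of parameters and any fixed $\varepsilon>0$, safe removal with tolerance $\varepsilon/n^2$ takes time linear in the number of candidates and polylogarithmic in $n$. The exponent 2 cannot be increased unless P = NP, and exact identification of the support is $\mathrm P^{\mathrm{NP}}$-complete already for two parameters. For Gaussian regressors, the new condition is necessary and sufficient with high probability, for every $n$. On fine grids in regular models it retains a bounded number of candidates, whereas the earlier conditions can retain a fixed fraction of the grid.

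## 1 Introduction

### 1.1 Optimal design of experiments

Suppose that $n$ trials are to be placed at $N$ candidate points whose regressors $f_1,\dots,f_N$ span $\mathbb R^m$, where $n\ge m\ge2$. An approximate design is a probability vector $w\in\mathbb R^N$. It is an exact design of size $n$, written $w\in\Xi_n$, if $nw$ is integral. Let $\mathcal S(w)$ be the support of $w$, and put

$$M(w)=\sum_i w_if_if_i^\top,\qquad \Phi(M)=(\det M)^{1/m},\qquad \Psi(w)=\log\det M(w).$$

A design is optimal in a class if it maximizes $\Psi$ there. The maximum over $\Xi_n$ is denoted by $\Psi_n^*$.

All optimal approximate designs share one information matrix $M_*$. Set $s_i=M_*^{-1/2}f_i$ and $v_i^*=\|s_i\|^2$. The Kiefer–Wolfowitz equivalence theorem gives $\max_iv_i^*=m$ (see Pukelsheim 2006). The efficiency of $w$ is $\operatorname{eff}(w)=\Phi(M(w))/\Phi(M_*)$. If $n$ trials are drawn independently from an optimal approximate design, the Cauchy–Binet formula gives $\mathbb E\operatorname{eff}^m=\prod_{j<m}(1-j/n)\ge m!/m^m$. This yields the well-known bound

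$$\Psi_n^*\ge\log\det M_*-m. \tag{1}$$

We measure the redundancy of an index $\ell$ by its *regret* $\rho_\ell$, and define

$$\rho_\ell=\Psi_n^*-\max\{\Psi(w):w\in\Xi_n,\ w_\ell>0\},\qquad \mathcal S_n^*(\tau)=\{\ell:\rho_\ell\le\tau\}.$$

Thus $\mathcal S_n^*=\mathcal S_n^*(0)$ is the union of the supports of all optimal size-$n$ designs.

Let $w^+\in\Xi_n$ be nonsingular and let $d_+=\operatorname{eff}(w^+)^m$. Harman and Rosa (2025, Theorems 1 and 2) proved that every $\ell\in\mathcal S_n^*$ satisfies the *augmentation condition*

$$m-v_\ell^*\le mn\,(1-\operatorname{eff}(w^+)) \tag{2}$$

and the *exchange condition*, which can be written as

$$(\overline g+\underline g)(v_i^*-v_\ell^*)-(\overline g-\underline g)\,\|s_i+s_\ell\|\,\|s_i-s_\ell\|\le \omega_{i\ell}\quad\text{for all }i. \tag{3}$$

Here $\omega_{i\ell}$ is an explicit nonnegative number. The interval $[\underline g,\overline g]$ contains the eigenvalues of every positive definite $m\times m$ matrix with determinant at least $d_+$ and trace at most $t_\ell=m-(m-v_\ell^*)/n$.

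Neither condition can remove an index with $v_\ell^*=m$. Consider, for example, an even $n$ and

$$f_1=(0,1)^\top,\quad f_2=(1,0)^\top,\quad f_3=(\cos\varphi,\sin\varphi)^\top,\qquad 0<\varphi\le\pi/4. \tag{4}$$

Equal replication of the first two points attains $M_*=I/2$, and $v_3^*=2$. If $w_3>0$, then $nM(w)$ has trace $n$ and off-diagonal entry at least $\sin\varphi\cos\varphi$, so $\rho_3\ge\sin^2(2\varphi)/n^2$. Hence (2) and (3) can retain a candidate of regret at least $1/n^2$, even when $w^+$ is optimal.

### 1.2 Outline of the paper

Our aim is to enclose the retained set $T_+$ from both sides,

$$\mathcal S_n^*\subseteq T_+\subseteq\mathcal S_n^*(\varepsilon/n^2), \tag{5}$$

with $\varepsilon$ as small as desired and with no assumption on the model. Theorem 1 gives an explicit condition that achieves (5), using a number of strata that depends only on $m$ and $\varepsilon$. Theorem 2 shows that (5) is attainable in time linear in $N$, and Theorem 3 gives corresponding hardness results. Theorem 3 also answers the question of Harman and Rosa about the complexity of determining $\mathcal S_n^*$.

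Rules that compare a continuous relaxation with a known solution are also used for variable fixing in branch-and-bound (Li et al. 2022; Ponte et al. 2023). We are not aware of a converse such as (5) for any of them. Approximation schemes for the optimal value in fixed dimension were given by Ohsaka (2022), for $n\le m$, and by Brown et al. (2024). The running time of the latter has an exponent that grows with the inverse tolerance. Hardness in growing dimension goes back to Welch (1982).

Several of our tools come from elsewhere. Approximate designs with prescribed masses on strata were studied by Cook and Thibodeau (1980) and by Harman (2014), who also gave deletion rules for them. Grouping nearly equal columns of an integer program, and keeping only the group totals integral, is the method of Brinkop et al. (2025). The conditioning argument for random regressors is of the type used by Beier and Vöcking (2006).

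Section 2 contains the condition, its converse and the complexity results. Section 3 treats Gaussian regressors and discretized regions, and Section 4 concludes. The remaining proofs and a list of notation are in the appendices.

## 2 Conditions for optimal support

### 2.1 Stratification condition

Let $T$ be any set known to contain $\mathcal S_n^*$. It may be the set of all indices, or the set left by (2) and (3). Partition $T$ into strata $\mathcal C_1,\dots,\mathcal C_K$, and let $k(i)$ be the stratum of $i$.

An *allocation* is a nonnegative integer vector $\nu=(\nu_1,\dots,\nu_K)$ with sum $n$. Let $\Xi(\nu)$ consist of the approximate designs with mass $\nu_k/n$ on $\mathcal C_k$ for each $k$. Choose an optimal $w^\nu\in\Xi(\nu)$, and write $M_\nu=M(w^\nu)$ and $\Psi_\nu=\Psi(w^\nu)$. Allocations with singular $M_\nu$ are ignored. For $i\in T$ define

$$\delta_i^\nu=\max_{j\in\mathcal C_{k(i)}}f_j^\top M_\nu^{-1}f_j-f_i^\top M_\nu^{-1}f_i\ \ge0.$$

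We have $\delta_i^\nu=0$ on $\mathcal S(w^\nu)$, since otherwise a transfer of mass inside a stratum would improve $w^\nu$. Therefore

$$\operatorname{tr}\big(M_\nu^{-1}M(w)\big)=m-\sum_iw_i\delta_i^\nu\qquad\text{for all }w\in\Xi(\nu). \tag{6}$$

An optimal size-$n$ design $w$ with $w_\ell>0$ belongs to $\Xi(\nu)$ for its own allocation $\nu$. By (6) and the arithmetic–geometric mean inequality,

$$\Phi(M(w^+))\le\Phi(M(w))\le\Phi(M_\nu)\Big(1-\frac{\delta_\ell^\nu}{mn}\Big).$$

So every $\ell\in\mathcal S_n^*$ satisfies the *stratification condition*:

$$\delta_\ell^\nu\le mn\left(1-\frac{\Phi(M(w^+))}{\Phi(M_\nu)}\right)\quad\text{for some allocation }\nu\text{ with }\nu_{k(\ell)}\ge1. \tag{7}$$

With all indices in one stratum, (7) is exactly (2). Since $1-x\le-\log x$, the inequality in (7) implies

$$0\le\delta_\ell^\nu/n\le\Psi_\nu-\Psi(w^+). \tag{8}$$

### 2.2 A converse

The converse rests on the fact that a stratified design can be rounded with a loss of second order in the diameter of the strata. Let $p=m(m+1)/2$ and

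$$\gamma(\nu,\ell)=\frac{p+2}{2n^2}\,\max\big\|M_\nu^{-1/2}(f_if_i^\top-f_jf_j^\top)M_\nu^{-1/2}\big\|_F^2 .$$

The maximum is over pairs $i,j\in\mathcal S(w^\nu)\cup\{\ell\}$ in a common stratum. For $\ell\in\mathcal S(w^\nu)$ this number does not depend on $\ell$, and we write it as $\gamma(\nu)$.

**Lemma 1.** *If $\nu_{k(\ell)}\ge1$ and $\gamma(\nu,\ell)\le1/4$, then some $w\in\Xi_n$ with $w_\ell>0$ satisfies*

$$\Psi(w)\ge\Psi_\nu-\delta_\ell^\nu/n-\gamma(\nu,\ell).$$

Let $\hat\nu$ maximize $\Psi_\nu$, so that $\Psi_{\hat\nu}\ge\Psi_n^*$. If $\gamma(\hat\nu)\le1/4$, we can round $w^{\hat\nu}$ by Lemma 1 and replace $w^+$ by the result whenever it is better. We then have

$$\Psi(w^+)\ge\Psi_{\hat\nu}-\gamma(\hat\nu). \tag{9}$$

Let $D$ be the largest value of $\|s_is_i^\top-s_js_j^\top\|_F$ over pairs in a common stratum.

**Lemma 2.** *If $d>0$ and $\det M_\nu\ge d\det M_*$, then $\gamma(\nu,\ell)\le4(p+2)D^2/(d^2n^2)$ for all $\ell\in T$.*

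Put $\gamma=4(p+2)D^2/(d_+^2n^2)$, and suppose that $\gamma\le1/4$ and (9) holds. If $\ell$ satisfies (7) with allocation $\nu$, then (8) shows that Lemma 2 applies to $\nu$ and $\hat\nu$ with $d=d_+$. Lemma 1 then gives $w\in\Xi_n$ with $w_\ell>0$ and

$$\Psi(w)\ge\Psi_\nu-\delta_\ell^\nu/n-\gamma\ge\Psi(w^+)-\gamma\ge\Psi_n^*-2\gamma. \tag{10}$$

We have obtained our main result.

**Theorem 1.** *Let $T_+$ be the set of indices in $T$ that satisfy (7). Then $\mathcal S_n^*\subseteq T_+$. If $w^+$ satisfies (9) and $\gamma\le1/4$, then*

$$\mathcal S_n^*\subseteq T_+\subseteq\mathcal S_n^*\left(\frac{8(p+2)D^2}{d_+^2\,n^2}\right).$$

The hypotheses can always be met. By (1), Lemma 2 applies to $\hat\nu$ with $d=e^{-m}$. So (9) is attainable once $D$ is below a constant depending on $m$, and it forces $d_+\ge e^{-m-1/4}$. Moreover, the $s_i$ lie in a ball of radius $\sqrt m$, and $\|s_is_i^\top-s_js_j^\top\|_F\le2\sqrt m\,\|s_i-s_j\|$. Covering this ball by small cubes gives the following.

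**Corollary 1.** *For every $\varepsilon\in(0,1]$, condition (7) achieves (5) with at most $C_m\varepsilon^{-m/2}$ strata, where $C_m$ depends only on $m$.*

The order $D^2/n^2$ in Theorem 1 is sharp. In example (4), take the strata $\{1\}$ and $\{2,3\}$. Index 3 satisfies (7) with $\nu=(n/2,n/2)$. Since $D^2=8\sin^2\varphi$, its regret is at least $D^2/(4n^2)$.

### 2.3 Computational complexity

Running through all allocations can be expensive, but it can be avoided. In this subsection the regressors are rational, and $b$ bounds the binary length of $N$, of $n$ and of each coordinate of each regressor. We take $1/\varepsilon$ to be a positive integer.

**Theorem 2.** *Fix $m$. A set $T_+$ satisfying (5) can be computed*

*(a) in time $N\cdot\operatorname{poly}(b)$ for each fixed $\varepsilon$;*

*(b) in time $N\cdot\operatorname{poly}(b,n,1/\varepsilon)$ when $\varepsilon$ is part of the input.*

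Part (b) is a routine dynamic program. Part (a) is more delicate, because the tolerance shrinks like $n^{-2}$ while the time may grow only polylogarithmically in $n$.

The next theorem limits both parts. Recall that $\mathrm P^{\mathrm{NP}}$ is the class of problems solvable in polynomial time with an NP oracle.

**Theorem 3.** *Let $m=2$. Deciding whether $\ell\in\mathcal S_n^*$ is $\mathrm P^{\mathrm{NP}}$-complete, even for $n\le N$. Moreover, unless $\mathrm P=\mathrm{NP}$,*

*(a) there is no fixed $\beta>0$ for which a set between $\mathcal S_n^*$ and $\mathcal S_n^*(n^{-2-\beta})$ can be computed in time $\operatorname{poly}(N,b)$;*

*(b) no algorithm achieves (5) in time $\operatorname{poly}(N,b,n,\log(1/\varepsilon))$.*

In particular, unless NP = coNP, no family of efficiently checkable certificates can identify every redundant candidate.

## 3 Examples

### 3.1 Example 1: Gaussian regressors

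For the random benchmark of Harman and Rosa, the tolerance in (5) can be eliminated. The reason is that a candidate with small regret would be a support point if its regressor were slightly longer.

**Lemma 3.** *Let $0<\varepsilon\le1$ and $\ell\in\mathcal S_n^*(\varepsilon/n^2)$. If $f_\ell$ is multiplied by $(1+4\varepsilon/n)^{1/2}$, then $\ell$ supports an optimal size-$n$ design of the modified problem.*

**Theorem 4.** *Let $f_1,\dots,f_N$ be independent $\mathcal N_m(0,I)$ vectors, with $N,n\ge m$. For $\alpha\in(0,1)$ put*

$$\varepsilon=\frac{\alpha}{16m+32\log(2N/\alpha)}.$$

*With probability at least $1-\alpha$, we have $\mathcal S_n^*(\varepsilon/n^2)=\mathcal S_n^*$.*

This $\varepsilon$ does not depend on $n$. For fixed $m$ and $\alpha$, Corollary 1 therefore shows that $O((\log N)^{m/2})$ strata make (7) *necessary and sufficient* for $\ell\in\mathcal S_n^*$, with probability at least $1-\alpha$, whatever the sample size.

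### 3.2 Example 2: Discretized design regions

Let $\mathcal P$ be a convex polytope, such as a constrained mixture region. Let $f$ be twice continuously differentiable near $\mathcal P$, with $f(\mathcal P)$ spanning $\mathbb R^m$. Normalize $f$ so that an optimal approximate design on $\mathcal P$ has information matrix $I$. Then $v(x)=\|f(x)\|^2\le m$ on $\mathcal P$.

Fix $\sigma>0$. An *$h$-grid* is a finite set $\mathcal X\subset\mathcal P$ whose points are at least $\sigma h$ apart, such that every point of every face $F$ of $\mathcal P$, including $\mathcal P$ itself, is within $h$ of $\mathcal X\cap F$. We use the following regularity assumptions.

- **(R1)** The equation $v=m$ has exactly $K$ solutions $\xi_1,\dots,\xi_K$ in $\mathcal P$, and the matrices $f(\xi_k)f(\xi_k)^\top$ are linearly independent.
- **(R2)** For each $k$, the Hessian of $v$ at $\xi_k$ is negative definite along the face $F_k$ on which $x\mapsto\nabla v(\xi_k)^\top x$ is maximal.

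Fix $r_0>0$ smaller than half of every distance between distinct $\xi_k$. Divide the grid into any $K$ strata such that $\mathcal C_k$ contains all grid points within $r_0$ of $\xi_k$.

**Theorem 5.** *(a) Assume (R1) and (R2). There are constants $n_0$ and $C$ such that, for all $n\ge n_0$ and all $h$-grids with $h\le1/n$, Lemma 1 provides a design satisfying (9). For any $w^+$ satisfying (9), at most $C$ allocations have $\Psi_\nu\ge\Psi(w^+)$, and*

$$|T_+|\le C,\qquad \mathcal S_n^*\subseteq T_+\subseteq\mathcal S_n^*(Ch^2/n^2).$$

*(b) Alternatively, fix any $n\ge m$ and regard $\Psi$ as a function of the $n$ trial points. Suppose that its set $Z$ of maximizers in $\mathcal P^n$ is finite, and that $\Psi\le\max\Psi-c\operatorname{dist}(\cdot,Z)^2$ for some $c>0$. Then, as $h\to0$, $O(\log(1/h))$ successive applications of Theorem 1, each with a bounded number of strata, leave a bounded number of candidates.*

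Part (b) uses the mechanism by which second-order bounds avoid the cluster problem in global optimization (Du and Kearfott 1994).

The earlier conditions do not have this property. Quadratic regression on $[-1,1]$ has $v(x)=3-\frac92x^2(1-x^2)$ and satisfies (R1) and (R2).

**Proposition 1.** *Consider quadratic regression on the grid $\{j/J:|j|\le J\}$, with $N=2J+1$, and let $n\ge4$ not be divisible by 3. For every nonsingular $w^+\in\Xi_n$, at least $(N-1)/(5n)-1$ candidates satisfy both (2) and (3).*

For such an $n\ge n_0$, the number of candidates left by (2) and (3) thus grows linearly in $N$. One application of (7) with three strata leaves a number bounded independently of both $N\ge2n+1$ and $n$.

## 4 Conclusions

Keeping the number of trials in each stratum integral turns the augmentation condition into a two-sided test, whose accuracy is controlled by the diameter of the strata. Theorems 2 and 3 identify $n^{-2}$ as the finest power of $n$ attainable in polynomial time, unless P = NP. In the two settings of Section 3, the test leaves either exactly $\mathcal S_n^*$ or a set of bounded size.

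The results are theoretical, and we report no numerical experiments. The worst-case bounds deteriorate rapidly with $m$, and the algorithms of Theorem 2 are not proposed for practical use. The natural practical setting is that of Theorem 5(a), with one stratum around each support point of the approximate design. Extensions to other criteria and to constrained designs remain to be studied.

## Appendix A: Proofs

We use the Shapley–Folkman lemma (see Starr 1969). If $x\in\sum_t\operatorname{conv}A_t\subset\mathbb R^q$, then $x=\sum_tx_t$ with $x_t\in\operatorname{conv}A_t$ for all $t$, and $x_t\in A_t$ for all but at most $q$ indices.

Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, a symmetric $Y$ with $\|Y\|_F\le1/2$ satisfies

$$\log\det(I+Y)\ge\operatorname{tr}Y-\|Y\|_F^2. \tag{11}$$

### Proof of Lemma 1

Let $H_i=M_\nu^{-1/2}f_if_i^\top M_\nu^{-1/2}$ and $\mathcal H_k=\{H_i:i\in\mathcal C_k\cap\mathcal S(w^\nu)\}$. Let $\Delta^2$ be the maximum in the definition of $\gamma(\nu,\ell)$.

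We can write $nI=A_1+\dots+A_n$, with $\nu_k$ summands taken from $\operatorname{conv}\mathcal H_k$ for each $k$. Let $A_1$ be one of those taken from $\operatorname{conv}\mathcal H_{k(\ell)}$, so that $\|H_\ell-A_1\|_F\le\Delta$. By the Shapley–Folkman lemma, we may assume that all but at most $p$ of $A_2,\dots,A_n$ belong to their sets $\mathcal H_k$.

Replace each exceptional summand, independently, by a random element of its set $\mathcal H_k$ with that summand as its mean. Each replacement has variance at most $\Delta^2/2$ in the Frobenius norm. Replace $A_1$ by $H_\ell$. The result is a random $w\in\Xi_n\cap\Xi(\nu)$ with $w_\ell>0$, and $Y=\sum_iw_iH_i-I$ satisfies

$$\mathbb E\|Y\|_F^2\le(\Delta^2+p\Delta^2/2)/n^2=\gamma(\nu,\ell).$$

Choose an outcome with $\|Y\|_F^2\le\gamma(\nu,\ell)$. Apart from one trial at $\ell$, all trials lie in $\mathcal S(w^\nu)$. So (6) gives $\operatorname{tr}Y=-\delta_\ell^\nu/n$, and (11) completes the proof. ∎

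### Proof of Lemma 2

The matrix $M_*^{-1/2}M_\nu M_*^{-1/2}$ has trace at most $m$ and determinant at least $d$. Its smallest eigenvalue $g$ therefore satisfies $d\le g\,(m/(m-1))^{m-1}\le eg$. Each norm in the definition of $\gamma(\nu,\ell)$ is at most $D/g\le eD/d$, and $e^2/2<4$. ∎

### Proof of Theorem 2

Constants in this proof depend only on $m$.

*Normalization.* The matrix $M_*^{-1/2}$ maximizes $\log\det G$ over positive definite $G$ subject to $\|Gf_i\|^2\le m$ for all $i$. Indeed, it is feasible, and every feasible $G$ has $\operatorname{tr}(GM_*G)\le m$. This is a convex problem of fixed dimension whose constraints are checked by one scan of the candidates. In time $N\operatorname{poly}(b)$, the ellipsoid method (Grötschel et al. 1988) gives a feasible rational $G$ with $\log\det(GM_*G)\ge-n^{-2}$.

Replace $f_i$ by $Gf_i$, which leaves the regrets unchanged. Now $\|f_i\|^2\le m$ and $\log\det M_*\ge-n^{-2}$.

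*Part (b).* By (1), the optimal determinant is at least $e^{-m-1}$. Round the entries of each $f_if_i^\top$ to multiples of a rational $\theta$ that is a small constant times $\varepsilon/n^2$. The determinant of every design changes by $O(\theta)$.

The sums of at most $n-1$ rounded matrices take $\operatorname{poly}(n/\varepsilon)$ values, which can be listed by adding one summand at a time. From the sums of exactly $n-1$ matrices we obtain, for each $\ell$, the number $\max\{\det M(w):w\in\Xi_n,\ w_\ell>0\}$ up to $O(\theta)$. Retaining the indices whose estimate is at least $1-\varepsilon/(2n^2)$ times the largest estimate gives (5).

*Part (a).* First, $-n^2\Psi_n^*\le\Gamma$ for a constant $\Gamma$. To see this, use one stratum, for which $\gamma(\nu)\le(p+2)m^2/n^2$. If this bound is at most $1/4$, apply Lemma 1. Otherwise $n$ is bounded and (1) applies.

Let $q=p+1$ and define

$$c_i=n(m-\|f_i\|^2)\ge0,\qquad a_i=(f_if_i^\top-I,\ c_i)\in\mathbb R^q.$$

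For a symmetric $X$ such that $X/n$ has eigenvalues $y_1,\dots,y_m>-1$, put

$$F(X,c)=c+n^2\sum_j\big(y_j-\log(1+y_j)\big),$$

and put $F=\infty$ otherwise. For $w\in\Xi_n$, the vector $(X,c)=\sum_inw_ia_i$ has $X=n(M(w)-I)$ and $c=-n\operatorname{tr}X$. Hence $F(X,c)=-n^2\Psi(w)$.

Suppose that $c\ge-1$ and $F(X,c)\le\Gamma+2$. Then $y_j-\log(1+y_j)\le(\Gamma+3)/n^2$. So the $y_j$ stay in a fixed compact subinterval of $(-1,\infty)$, and $y_j=O(1/n)$. Consequently $(X,c)$ is bounded, and so is the gradient $\big((I+X/n)^{-1}X,\,1\big)$. The continuous function $\hat F=\min(F,\Gamma+2)$ is therefore Lipschitz on $\{c\ge-1\}$, with a constant independent of $n$.

Let $\Sigma$ be the set of sums of $n-1$ vectors $a_i$, with repetition allowed. Then

$$E_\ell:=\min_{y\in\Sigma}\hat F(y+a_\ell)=\min\big(-n^2\Psi_n^*+n^2\rho_\ell,\ \Gamma+2\big).$$

It suffices to estimate every $E_\ell$ within $\varepsilon/4$, and to retain the indices whose estimate exceeds the smallest one by at most $\varepsilon/2$.

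An index with $c_i>\Gamma+2$ occurs only in designs with $\hat F=\Gamma+2$. It can be discarded without changing the other $E_\ell$. The remaining $a_i$ are bounded, so only points $y$ of a fixed box can give $\hat F(y+a_\ell)<\Gamma+2$.

Let $\theta$ be a small rational constant times $\varepsilon$. Stratify the remaining $a_i$ by cubes of side $\theta$; the number $K$ of strata is bounded in terms of $m$ and $\varepsilon$. With $e_k$ the unit vectors of $\mathbb R^K$, let

$$P=(n-1)\operatorname{conv}\{(e_{k(i)},a_i)\}_i+\{0\}\times[-\theta,\theta]^q.$$

Accept a point $y$ of a $\theta$-grid of the box if $(\nu,y)\in P$ for some integer vector $\nu$. Every grid point within $\theta$ of $\Sigma$ in the maximum norm is accepted. Conversely, an accepted point is within $\theta$ of a sum of $n-1$ vectors, each in the convex hull of one stratum. By the Shapley–Folkman lemma, it is within $(q+1)\theta$ of $\Sigma$. Minimizing $\hat F(y+a_\ell)$ over the accepted points therefore gives $E_\ell$ up to $O(\theta)$.

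It remains to bound the cost of one test. A linear function is maximized over $P$ by one scan of the candidates, and the vertices of $P$ have binary length $\operatorname{poly}(b)$. For such polytopes, separation reduces to polynomially many optimizations. In fixed dimension, integer feasibility reduces to polynomially many separations (Lenstra 1983; Grötschel et al. 1988, Chapter 6). Applied to the section of $P$ at $y$, these results decide acceptance in time $N\operatorname{poly}(b)$. The number of grid points is bounded for fixed $m$ and $\varepsilon$. ∎

### Proof of Theorem 3

The optimal determinant is a rational number of polynomial length with a known common denominator. Binary search with an NP oracle finds it, and one more query decides whether $\ell\in\mathcal S_n^*$. So the problem lies in $\mathrm P^{\mathrm{NP}}$.

Krentel (1988) proved that the following problem is $\mathrm P^{\mathrm{NP}}$-complete: given a Boolean formula in $y_1,\dots,y_r$, decide whether it has a lexicographically largest satisfying assignment and this assignment has $y_r=1$. We may assume satisfiability, by adding a leading variable whose value 0 admits only the all-zero assignment.

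*Step 1: a subset-sum encoding.* Write the formula with NAND gates. For binary variables, $g=\mathrm{NAND}(y,y')$ is expressed by $y+y'+2g+s=3$, with a uniquely determined binary slack $s$. After setting the output to 1, we get a system $Ay=t$ with nonnegative integer data. Its solutions $y\in\{0,1\}^V$, where $V\ge2$, correspond bijectively to the satisfying assignments, which form the first $r$ coordinates.

For each variable $j$ and each $x\in\{0,1\}$, create an item with digit string $(1,e_j,xA_j)$, where $A_j$ is the $j$th column of $A$. The target has digit string $(V,1,\dots,1,t)$. Read these strings, leading digit first, in a base exceeding $V$ times every digit. Multiplying by $2^r$ gives the item values and the target value $U$.

A multiset of items with total value $U$ has at most $V$ members, so no carries occur. It therefore consists of one item per variable and solves $Ay=t$.

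Give item $(j,0)$ the cost $2^{r-j}$ for $j\le r$, and give all other items cost 0. Add a blank item with value and cost 0. Denote the values and costs by $u_i$ and $c_i$, so that $0\le c_i\le u_i\le U$. For multiplicities $z$, let $u(z)$ and $c(z)$ be the totals, and let

$$E(z)=4(u(z)-U)^2+c(z).$$

For any $k\ge V$, the unique minimizer of $E$ among multisets of size $k$ encodes the largest satisfying assignment, padded with blanks. Its value is $E_0<2^r\le U$.

*Step 2: the regressors.* Let $n=2k$ and $\kappa=\kappa_0/U^3$, where $\kappa_0$ is a small absolute rational constant. Identify $\mathbb R^2$ with $\mathbb C$, and let $\phi(x)=(1+\mathrm ix)/(1-\mathrm ix)$. Take one candidate for each item and one extra candidate, with the rational regressors

$$f_i=(1-\kappa^2c_i/n)\,\phi(\kappa u_i),\qquad f_0=\mathrm i\,\phi(\kappa U/k).$$

For a design with replications $z=nw$, put $\zeta=\sum_iz_if_i^2$. Then

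$$\Delta(z):=n^2-4\det(nM(w))=n^2-\Big(\sum_iz_i|f_i|^2\Big)^2+|\zeta|^2\ge|\zeta|^2.$$

For small $x\ge0$ we have $\phi(x)^2=1+4\mathrm ix+O(x^2)$ and $2x\le\operatorname{Im}\phi(x)^2\le4x$. All constants below are absolute.

If $u(z)>11U$, then $\operatorname{Im}\zeta\ge\kappa u(z)-8\kappa U$, so $\Delta(z)>9\kappa^2U^2$.

If $u(z)\le11U$, then $c(z)\le11U$ and $\sum_iz_iu_i^2\le121U^2$. Hence

$$\zeta=n-2z_0+4\mathrm i\kappa\big(u(z)-Uz_0/k\big)+O(\kappa^2U^2),$$

$$n^2-\Big(\sum_iz_i|f_i|^2\Big)^2=4\kappa^2c(z)+O(\kappa^4U^2).$$

For $z_0\ne k$ this gives $\Delta(z)\ge1>9\kappa^2U^2$. For $z_0=k$ it gives $\Delta(z)=4\kappa^2E(z)+O(\kappa^3U^3)$, and the error is at most $\kappa^2$ if $\kappa_0$ is small enough.

Consider the design with $z_0=k$ whose other trials minimize $E$. It has $\Delta\le\kappa^2(4E_0+1)$, while every other design has $\Delta\ge\kappa^2(4E_0+3)$. So it is the unique optimal design, and every other design loses at least $2\kappa^2/n^2$ in $\Psi$. Thus $\mathcal S_n^*(\kappa^2/n^2)=\mathcal S_n^*$, and this set contains the item $(r,1)$ exactly when the answer to Krentel's problem is yes.

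Taking $k=V$ gives $n\le N=2V+2$. This proves completeness and part (b), because $\log(1/\kappa)$ is polynomial in the size of the formula. For part (a), take $k\ge V$ of polynomial binary length with $n^{-\beta}\le\kappa^2$. ∎

### Proof of Lemma 3

Let $\tau=\varepsilon/n^2$, so that $e^\tau\le1+2\tau\le1+1/n$. Let $w$ be a best size-$n$ design containing $\ell$, and let $\lambda_i=f_i^\top(nM(w))^{-1}f_i$. Since $\sum_inw_i\lambda_i=m$, some $i$ has $\lambda_i\ge2/n$.

Exchanging one trial at $\ell$ for a trial at $i$ multiplies the determinant by at least $(1-\lambda_\ell)(1+\lambda_i)$. This factor cannot exceed $e^\tau$. Hence $\lambda_\ell\ge1/(n+2)\ge1/(2n)$.

Lengthening $f_\ell$ multiplies $\det M(w)$ by at least $1+4\varepsilon\lambda_\ell/n\ge1+2\tau\ge e^\tau$. Afterwards $w$ is at least as good as every design that avoids $\ell$. ∎

### Proof of Theorem 4

By the Cauchy–Binet formula, the determinant of a design with at least $m$ support points is a nonzero polynomial that involves exactly the regressors in its support. Two such designs with different supports almost surely have different determinants. Hence $|\mathcal S_n^*|\le n$ almost surely.

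Let $R_\ell=\|f_\ell\|^2\sim\chi_m^2$ and $\Lambda=2m+4\log(2N/\alpha)$, so that $\varepsilon=\alpha/(8\Lambda)$. Since $\mathbb Ee^{R_\ell/4}=2^{m/2}$, we have $\Pr(\max_\ell R_\ell>\Lambda)\le\alpha/2$.

Fix $\ell$, and condition on the direction of $f_\ell$ and on all other regressors. The event $\ell\in\mathcal S_n^*$ is increasing in $R_\ell$; let $\theta$ be its threshold. Suppose that $R_\ell\le\Lambda$ and $0<\rho_\ell\le\varepsilon/n^2$. By Lemma 3,

$$\theta-y\le R_\ell\le\theta,\qquad\text{where } y=4\varepsilon\Lambda/n=\alpha/(2n).$$

For $m\ge2$, the $\chi_m^2$ density $\psi$ satisfies $\psi(x-y)\le e^{y/2}\psi(x)$. So the conditional probability of this interval is at most $(e^{y/2}-1)\Pr(R_\ell>\theta)\le y\Pr(R_\ell>\theta)$.

Taking expectations and summing over $\ell$ bounds the probability that some index has $R_\ell\le\Lambda$ and $0<\rho_\ell\le\varepsilon/n^2$ by $y\,\mathbb E|\mathcal S_n^*|\le\alpha/2$. ∎

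### Proof of Theorem 5

*Part (a).* Constants depend only on the model, $\sigma$ and $r_0$. For symmetric $B$, let $v_B=f^\top Bf$. Let $V_k$ be the set of points of $\mathcal P$ at distance at least $r_0$ from all $\xi_j$ with $j\ne k$. It contains the stratum $\mathcal C_k$.

We claim that, for $B$ near $I$, there is $x_k^B\in V_k$ with

$$v_B(x_k^B)-v_B(x)\ge c\,\|x-x_k^B\|^2\quad(x\in V_k),\qquad \|x_k^B-\xi_k\|=O(\|B-I\|). \tag{12}$$

Let $\pi$ be the metric projection onto $F_k$, which contains $\xi_k$. Writing $x\in\mathcal P$ as a convex combination of vertices shows that $\nabla v(\xi_k)^\top(x-\pi x)\le-c_1\|x-\pi x\|$ for some $c_1>0$.

Choose a small closed ball $O$ around $\xi_k$. For $B$ near $I$, we have $\|\nabla v_B-\nabla v(\xi_k)\|\le c_1/2$ on $O$. By (R2), $v_B$ is also uniformly strongly concave on $F_k\cap O$. Let $x_k^B$ be its maximizer there. Since $\pi$ maps $O$ into itself, every $x\in\mathcal P\cap O$ satisfies

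$$v_B(x_k^B)-v_B(x)\ge c_2\|\pi x-x_k^B\|^2+\tfrac12c_1\|x-\pi x\|\ge c\,\|x-x_k^B\|^2.$$

On $V_k\setminus O$, the function $v$ stays a fixed amount below $m$. So the inequality extends to $V_k$ after $c$ is decreased. Taking $x=\xi_k$ and using $v(x_k^B)\le v(\xi_k)$, we get

$$c\,\|x_k^B-\xi_k\|^2\le(v_B-v)(x_k^B)-(v_B-v)(\xi_k)=O(\|B-I\|)\,\|x_k^B-\xi_k\|.$$

This proves (12).

The point $x_k^B$ is a local maximizer of $v_B$ on $\mathcal P$. The gradient there is orthogonal to the smallest face containing it, and that face contains a grid point within distance $h$. For small $h$ this grid point belongs to $\mathcal C_k$, so

$$\max_{\mathcal C_k}v_B\ge v_B(x_k^B)-O(h^2). \tag{13}$$

Let $w_k^*$ be the optimal approximate weights at the $\xi_k$. Place $nw_k^*+O(1)$ trials at the grid point just found for $B=I$, with $n$ trials in all. As $h\le1/n$, this design has $M-I=O(1/n)$ and $\operatorname{tr}M\ge m-O(h^2)$. By (11), $\Psi_n^*\ge-(A-1)/n^2$ for a constant $A$.

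Call an allocation *good* if $\Psi_\nu\ge-A/n^2$. Since $\operatorname{tr}M_\nu\le m$, the eigenvalues $y_j$ of $M_\nu-I$ then satisfy $\sum_j(y_j-\log(1+y_j))\le A/n^2$. Thus $M_\nu-I=O(1/n)$. For large $n$, we can apply (12) and (13) with $B=M_\nu^{-1}$ and obtain

$$\delta_i^\nu\ge c\,\|x_i-x_k^B\|^2-O(h^2)\qquad(i\in\mathcal C_k). \tag{14}$$

In particular, the support of $w^\nu$ in $\mathcal C_k$ lies within $O(h)$ of $x_k^B$, and hence within $O(1/n)$ of $\xi_k$. It follows that $\gamma(\nu)=O(h^2/n^2)$ and

$$\sum_k(\nu_k/n-w_k^*)\,f(\xi_k)f(\xi_k)^\top=O(1/n).$$

By (R1), $\nu=nw^*+O(1)$, so the number of good allocations is bounded.

The allocation $\hat\nu$ is good, and $\gamma(\hat\nu)\le1/n^2$ for large $n$. So Lemma 1 yields (9), and (9) implies $\Psi(w^+)\ge-A/n^2$. Every $\nu$ with $\Psi_\nu\ge\Psi(w^+)$ is therefore good.

Now let $\ell$ satisfy (7) with allocation $\nu$. By (8) and (9), $\nu$ is good and $\delta_\ell^\nu\le n\gamma(\hat\nu)=O(h^2/n)$. By (14), $x_\ell$ lies within $O(h)$ of $x_{k(\ell)}^B$. Thus $T_+$ is covered by a bounded number of balls of radius $O(h)$, and the separation of the grid gives $|T_+|=O(1)$. Finally, $\gamma(\nu,\ell)=O(h^2/n^2)$, so the argument of (10) gives $\rho_\ell=O(h^2/n^2)$.

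*Part (b).* Constants may now depend on $n$. Take a tuple in $Z$ and move each of its points to a grid point within distance $h$ on its smallest face. This lowers $\Psi$ by $O(h^2)$. The matrix $M_*$ of the grid therefore has bounded trace and determinant bounded away from zero.

Stratify the current candidates by cubes of side $\eta$, where $h\le\eta\le\eta_0$ and $\eta_0$ is a small constant. Then $D=O(\eta)$. By Theorem 1 and the paragraph after it, every survivor occurs in a design within $O(\eta^2)$ of the maximum on $\mathcal P^n$.

The growth assumption places each survivor within $O(\eta)$ of a point of a tuple in $Z$. So the survivors meet a bounded number of cubes of side $\eta/2$. Start with $\eta=\eta_0$, and halve $\eta$ until $\eta<2h$. The separation of the grid then bounds the number of survivors. ∎

### Proof of Proposition 1

Up to an orthogonal transformation, $s(x)=\sqrt3\,(L_{-1}(x),L_0(x),L_1(x))^\top$, where the $L_j$ are the Lagrange polynomials for the nodes $-1,0,1$. Gaffke and Krafft (1982) proved that replicating these nodes as equally as possible is optimal for every $n\ge3$. Hence $d_+\le1-3/n^2+2/n^3\le1-2/n^2$.

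Let $x_\ell=y$ with $|y|\le1/(5n)$. Then $t_\ell/3\ge1-0.06/n^3$. The matrix $(t_\ell/3)\operatorname{diag}(1-1/n,\,1,\,1+1/n)$ has trace $t_\ell$ and determinant at least $1-2/n^2$. It follows that $d_+^{1/3}\le t_\ell/3$, which is (2), and that $(\overline g-\underline g)/(\overline g+\underline g)\ge1/n$.

The identities $\sum_jL_j=1$ and $L_1(x)-L_{-1}(x)=x$ give $\|s(x)+s(y)\|\ge2$ and $\|s(x)-s(y)\|\ge|x-y|$. Also, for $x\in[-1,1]$,

$$v(x)-v(y)=\tfrac92(y^2-x^2)(1-x^2-y^2)\le9|y|\,|x-y|.$$

This is immediate for $|x|\le|y|$. For $|x|>|y|$, the difference is positive only if $x^2+y^2>1$. In that case $|x-y|\ge1/2$, while the difference is at most $\frac92y^2$.

Since $9|y|\le2/n$, the left-hand side of (3) is nonpositive for every $i$. The interval $|y|\le1/(5n)$ contains at least $(N-1)/(5n)-1$ grid points. ∎

## Appendix B: Notation

| Symbol | Meaning |
|---|---|
| $N,\ m,\ n$ | Numbers of candidates, parameters and trials |
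| $p$ | $m(m+1)/2$ |
| $\Psi,\ \Psi_n^*$ | Log-determinant and its maximum over $\Xi_n$ |
| $\rho_\ell,\ \mathcal S_n^*(\tau)$ | Regret of $\ell$; indices with regret at most $\tau$ |
| $w^+,\ d_+$ | Known exact design; $m$th power of its efficiency |
| $\mathcal C_k,\ D$ | Strata and their largest standardized diameter |
| $\nu,\ w^\nu,\ M_\nu,\ \Psi_\nu$ | Allocation, its optimal design, information matrix and value |
| $\delta_i^\nu$ | Variance deficit of $i$ within its stratum |
| $\gamma(\nu,\ell)$ | Bound on the rounding loss |
| $T,\ T_+$ | Candidate indices before and after removal |
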